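\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\reg}{\mathrm{Regret}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Optimal Lower-Order Terms for Anytime Unconstrained Online Learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In unconstrained Online Linear Optimization (OLO), the PDE-based strategy of Zhang, Cutkosky and Paschalidis has loss at most $C\sqrt T$ and regret at most $C\rho(u/C)\sqrt T$ at all times, for an explicit function $\rho$. Its leading constant is known to be optimal as $\norm u\to\infty$. We determine how far this bound can be improved at fixed comparators, including terms of lower order in $T$. On a ball of radius $U\ge1.8\,C$, a nondecreasing function $\delta(T)$ can be subtracted from it if and only if $\sum_T\delta(T)T^{-1-\alpha}<\infty$. The exponent $\alpha\in(0,1/2)$ is defined by a zero of a Hermite function and varies continuously with $U/C$. For all comparators at once, the terms that can eventually be subtracted are exactly the subpolynomial ones. Finally, for each $\beta\in(0,1/2)$ we characterize all achievable comparator-dependent terms of order $T^\beta$: in dimension $d$, the optimal ones form a linear space of dimension $d+1$. The lower bounds hold for all algorithms and are matched by explicit potentials.
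\end{abstract}

\section{Introduction}

A learner that starts far from a good model should catch up quickly, and a learner that starts close to one should pay little for this ability. \emph{Unconstrained Online Linear Optimization} (OLO) is the basic model of this tension. In round $t$ an algorithm deterministically picks $x_t\in\R^d$, and an adversary replies with $g_t\in\R^d$, $\norm{g_t}\le1$. For a comparator $u\in\R^d$, write
\begin{equation*}
\reg_T(u)=\sum_{t=1}^T\inner{g_t}{x_t-u},\qquad R_T(u)=\sup_{g_1,\ldots,g_T}\reg_T(u).
\end{equation*}
Thus $R_T(0)$ is the worst-case cumulative loss. The setting is \emph{anytime}: one algorithm must serve all horizons $T$.

Zhang, Cutkosky and Paschalidis \cite{ZCP22} generated potential functions for this problem from the backward heat equation. For any $C>0$, their main potential gives
\begin{equation}\label{eq:benchmark}
R_T(u)\le C\rho(u/C)\sqrt T,\qquad\text{where}\quad \rho(u)=e^{z_u^2/2}\quad\text{and}\quad\int_0^{z_u}e^{x^2/2}dx=\norm u .
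\end{equation}
They prove this form for $d=1$, and a standard argument extends it to all $d$ (Lemma~\ref{lemma:baseline}). The loss is at most $C\sqrt T$, and $\rho(u)\sim\norm u\sqrt{2\log\norm u}$ for large $u$.

Two kinds of tightness are shown in \cite{ZCP22}. No algorithm with the same loss budget can improve the constant $\sqrt2$ in the limit $\norm u\to\infty$. Also, for their own one-dimensional algorithm, (\ref{eq:benchmark}) is tight up to a term independent of $T$. For a general algorithm and a fixed comparator, these results leave a gap of order $\sqrt T$.

This paper closes the gap. When the horizon is known, the optimal trade-off on an interval is a multiple of $\sqrt T$ up to an $O(\log T)$ remainder \cite{ZR26}, and one might expect the same here. Instead, the anytime trade-off has a polynomial second term, whose exponent depends on the ratio of the comparator norm to the loss budget.

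\subsection{Result and contribution}

We prove three characterizations, each valid in every dimension.
\begin{itemize}
\item \emph{Comparators in a ball} (Theorem~\ref{thm:ball}). Let $U/C>r_*\approx1.797$, which is the range where the loss budget is binding. Under the budget $C\sqrt T$, the regret bound
\begin{equation*}
C\rho(U/C)\sqrt T-\delta(T)+O(1)
\end{equation*}
on the ball of radius $U$, with $\delta\ge0$ nondecreasing, is achievable if and only if
\begin{equation*}
\sum_{T\ge1}\frac{\delta(T)}{T^{1+\alpha(U/C)}}<\infty .
\end{equation*}
The explicit exponent $\alpha(r)$ decreases from $1/2$ to $0$, and $\alpha(r)\sim1/(\sqrt{2\pi}\,r)$. For example, one can save $T^\alpha/\log^2T$, but not $T^\alpha/\log T$.

\item \emph{All comparators at once} (Theorem~\ref{thm:all}). A single algorithm can eventually save $\delta(T)$ at every $u\in\R^d$ if and only if $\delta$ grows more slowly than every power of $T$. If (\ref{eq:benchmark}) must also hold for all pairs $(T,u)$, the saving is at most an absolute constant times $C$.

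\item \emph{Trade-offs between comparators} (Theorem~\ref{thm:frontier}). For $\beta\in(0,1/2)$, we find all functions $k$, of arbitrary sign and with no symmetry assumed, such that $k(u)T^\beta$ can be subtracted from (\ref{eq:benchmark}) up to $o(T^\beta)$. The optimal ones come from the Hermite equation of \cite{ZCP22}, at parameter values not used there.
\end{itemize}

\subsection{Related work}

\paragraph{Loss-regret trade-offs} Trade-offs between comparators were studied for experts in \cite{EKMW08,KP11,Koo13} and for unconstrained OLO in \cite{SM12,MO14,OP16}. The bound (\ref{eq:benchmark}) was made gradient adaptive in \cite{ZYCP24}, with nearly the same leading constant. Building on Cover \cite{Cov66}, Zhang and Ramdas \cite{ZR26} obtain trade-offs that are optimal up to $O(\log T)$ on an interval with a \emph{known} horizon, and in that setting they improve on the trade-off derived from \cite{ZCP22}. Theorem~\ref{thm:ball} shows that the coefficient of $\sqrt T$ admits no anytime improvement when $U/C>r_*$.

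\paragraph{Differential equations and square-root boundaries} Two works are closest in technique, and both concern the leading order. Andoni and Panigrahy \cite{AP13} showed that in one-dimensional \emph{discounted} prediction, every sufficiently regular limiting payoff curve is dominated by a solution of a Hermite equation. Harvey, Liaw, Perkins and Randhawa \cite{HLPR20} found the optimal anytime regret $\gamma\sqrt T/2$ for two experts, where $\gamma\approx1.307$ is the constant of Davis \cite{Dav76}. Their adversary stops a random walk at a boundary $z\sqrt t$ with $z<\gamma$, so that the stopping time has a finite moment of order $1/2$.

We adopt their use of optional stopping, but our boundaries lie above $\gamma\sqrt t$, where that moment is infinite. The loss budget lets the adversary stop at the origin as well, which restores integrability. The exponent $\alpha$ is the tail exponent for exit from a square-root boundary, found by Breiman \cite{Bre67} (see also \cite{GP83}); we prove the tail estimate we need. For asymmetric bounds we use a discrete version of Walsh's Brownian motion \cite{Wal78}.

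\subsection{Notation}

Norms are Euclidean. Let $\hat u=u/\norm u$, with $\hat0=0$, and $a_+=\max\{a,0\}$. We write $\rho(U)$ and $z_U$ for the values at any vector of norm $U$. A \emph{saving} is a nonnegative nondecreasing function on the positive integers. The letter $K$ denotes positive constants that may change from line to line.

Replacing each $x_t$ by $(x_t-a)/C$ replaces $R_T(u)$ by $R_T(a+Cu)/C$. We therefore \textbf{set $C=1$} unless stated otherwise.

\section{OLO, betting and Hermite potentials}\label{section:prelim}

This section introduces the benchmark and the functions used to perturb it. Proofs are in Appendix~\ref{app:prelim}.

\subsection{Betting and the benchmark}

As in \cite{MO14,ZCP22}, call $c_t=-g_t$ a \emph{coin}, and let $S_T=\sum_{t\le T}c_t$. The \emph{wealth} is $W_T=\sum_{t\le T}\inner{c_t}{x_t}$, so that $\reg_T(u)=\inner{S_T}u-W_T$. The main potential of \cite{ZCP22} is
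\begin{equation*}
V(t,S)=\sqrt t\,F(S/\sqrt t),\qquad F(z)=z\int_0^ze^{x^2/2}dx-e^{z^2/2}.
\end{equation*}
We have $F''(z)=e^{z^2/2}$, $F'(z_u)=\norm u$ and $\rho(u)=\norm uz_u-F(z_u)$. Hence $\rho$ is the Fenchel conjugate of $F(\norm\cdot)$.

We quote one estimate from \cite[Section~3.3]{ZCP22}, whose first inequality is due to \cite{HLPR20}. For integers $t\ge1$ and real $|S|\le t$,
\begin{equation}\label{eq:slack}
0\le\Delta(t,S):=V(t,S)-\frac{V(t+1,S+1)+V(t+1,S-1)}2\le\frac{e^{S^2/(2t)}}{8t^{3/2}}\Big(1+\frac{S^2}t\Big).
\end{equation}
Together with the usual argument for radial potentials \cite{MO14,OP16}, it gives (\ref{eq:benchmark}) in all dimensions, with a constant to spare.

\begin{lemma}\label{lemma:baseline}
Some algorithm satisfies $R_T(u)\le\rho(u)\sqrt T+F(1)$ for all $T\ge1$ and $u\in\R^d$. Here $F(1)\approx-0.45$.
\end{lemma}

\subsection{The Hermite family}

Let $\calL=\frac12(\partial_z^2-z\partial_z)$. In the variables $s=\log t$ and $z=S/\sqrt t$, the backward heat operator becomes
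\begin{equation}\label{eq:change}
t\big(\partial_t+\tfrac12\partial_S^2\big)=\partial_s+\calL .
\end{equation}
Thus $t^\beta f(S/\sqrt t)$ solves the backward heat equation exactly when $\calL f=-\beta f$. For $f=\sum_nf_nz^n$, this means
\begin{equation}\label{eq:recursion}
(n+1)(n+2)f_{n+2}=(n-2\beta)f_n .
\end{equation}
Let $H_\beta$ be the even solution with $f_0=1$, and let $N_\beta$ be the odd solution with $f_1=1$. Both are entire in $(\beta,z)$. In particular $H_0=1$, $H_{1/2}=-F$ and $N_{1/2}(z)=z$. We also need the even function $G_\beta=-\partial_\beta H_\beta$, which satisfies $G_\beta(0)=0$ and
\begin{equation}\label{eq:G}
(\calL+\beta)G_\beta=H_\beta .
\end{equation}

\begin{lemma}\label{lemma:hermite}
We have $G_0\ge0$. For $\beta\in(0,1/2]$, the function $N_\beta$ is positive on $(0,\infty)$, while $H_\beta$ is concave and strictly decreasing there, with a unique zero $\zeta_\beta$. Moreover, $G_\beta(\zeta_\beta)>0$, the map $\beta\mapsto\zeta_\beta$ is continuous and strictly decreasing, and $F'(\zeta_\beta)\sim1/(\sqrt{2\pi}\,\beta)$ as $\beta\to0$.
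\end{lemma}

\begin{definition}[Critical exponent]
Let $\gamma=\zeta_{1/2}$ and $r_*=F'(\gamma)$. For $U>r_*$, let $\alpha(U)$ be the unique $\alpha\in(0,1/2)$ with $H_\alpha(z_U)=0$.
\end{definition}

Numerically, $\alpha(2.81)\approx1/4$. For $U\le r_*$, the optimal uniform rate $\gamma U\sqrt T$ of \cite{HLPR20} is attained by (\ref{eq:benchmark}) with $C=U/r_*\le1$. The budget is then not binding at leading order, and we do not study such balls.

The definition has a simple meaning. Adding $t^\beta H_\beta(S/\sqrt t)$ to $V$ raises the potential exactly where $|S|<\zeta_\beta\sqrt t$, while the regret at $u$ is decided near $|S|=z_u\sqrt t$. The addition therefore helps every comparator of norm at most $U$ precisely when $\beta<\alpha(U)$.

\section{Player and adversary policies}\label{section:policies}

We now build one player and one adversary, which together yield the three characterizations. Proofs are in Appendix~\ref{app:policies}.

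\subsection{Corrected potentials}

\begin{definition}[Correction]\label{def:correction}
Let $b\in[0,1/2)$ and $Z\in(0,\infty]$. A \emph{correction} of order $b$ and range $Z$ is a finite sum $p(s,\xi)=\sum_ja_j(s)f_j(\xi)$ on $[0,\infty)\times\R^d$ such that
\begin{enumerate}
\item each $f_j$ is smooth, and $\nabla^2f_j(0)$ is a multiple of the identity;
\item each $a_j$ is continuously differentiable, and $|a_j(s)|+|a_j'(s)|=O(e^{bs})$;
\item for every unit vector $v$, we have $(\partial_s+\calL)[p(s,zv)]\le0$ for $s\ge0$ and $0\le z\le Z$.
\end{enumerate}
\end{definition}

Algorithm~\ref{alg:player} follows the gradient of the corrected potential. It also projects its state, which plays the role of the truncation in \cite{HLPR20}.

\begin{algorithm}[ht]
\caption{Player policy with a corrected potential.\label{alg:player}}
\begin{algorithmic}[1]
\REQUIRE A correction $p$ of range $Z$, and finite radii $0<Z_1\le Z_2\le\cdots\le Z$.
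\STATE Let $Q(t,y)=V(t,\norm y)+p(\log t,y/\sqrt t)$ and $y_0=0$.
\FOR{$t=1,2,\ldots$}
\STATE Predict $x_t=\nabla_yQ(t,y_{t-1})$ and observe the coin $c_t$.
\STATE Let $y_t$ be the projection of $y_{t-1}+c_t$ onto the centered ball of radius $Z_t\sqrt t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lemma:player}
For every correction $p$ of order $b$ and range $Z$, the radii can be chosen so that the following holds. For every finite $U$ with $U+1\le F'(Z)$, uniformly over $\norm u\le U$ and $T\ge1$,
\begin{equation*}
R_T(u)\le\rho(u)\sqrt T-p(\log T,z_u\hat u)+O\big(T^{(2b-1/2)_+}\log^2(2T)\big).
\end{equation*}
\end{lemma}

The third condition in Definition~\ref{def:correction} only concerns radial coins, although $p$ need not be radial. This suffices because $V$ is less curved in the other directions, so non-radial coins gain only an amount quadratic in the size of the correction.

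\subsection{Examples}

We will use three corrections.

\paragraph{Powers.} For $\beta\in(0,1/2)$, $\theta\in\R$ and $w\in\R^d$, let
\begin{equation}\label{eq:power}
p(s,\xi)=e^{\beta s}\big[\theta H_\beta(\norm\xi)+\inner w{\hat\xi}N_\beta(\norm\xi)\big].
\end{equation}
The first term in brackets is a power series in $\norm\xi^2$, and the second is $\inner w\xi$ times such a series. This gives the first condition, and the third holds with equality. The order is $\beta$ and the range is infinite.

\paragraph{Slow growth.} Let $D$ be convex and $C^2$, with $|D|+|D'|+|D''|=O(e^{s/4})$, and let
\begin{equation}\label{eq:slow}
p(s,\xi)=D(s)-D'(s)G_0(\norm\xi).
\end{equation}
By (\ref{eq:G}), $(\partial_s+\calL)p=-D''G_0\le0$. The order is $1/4$ and the range is infinite.

\paragraph{The borderline.} Fix $\alpha\in(0,1/2)$ and $Z<\infty$, and put $h=G_\alpha(\zeta_\alpha)/2>0$. Let $\mu>0$ be bounded, integrable and $C^1$, with $|\mu'|\le\kappa\mu$. Given $A_\infty>0$, put $A(s)=A_\infty+\int_s^\infty\mu$ and
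\begin{equation}\label{eq:borderline}
p(s,\xi)=e^{\alpha s}\big[A(s)H_\alpha(\norm\xi)+\mu(s)\big(G_\alpha(\norm\xi)-h\big)\big].
\end{equation}
By (\ref{eq:G}), $(\partial_s+\calL)p=e^{\alpha s}[\mu'(G_\alpha-h)-\alpha h\mu]$. Hence $p$ is a correction of order $\alpha$ and range $Z$ whenever
\begin{equation}\label{eq:kappa}
\kappa\max_{[0,Z]}|G_\alpha-h|\le\alpha h .
\end{equation}
At $\norm\xi=\zeta_\alpha$, this correction equals $he^{\alpha s}\mu(s)$. It pays for that saving by drawing down the finite reserve $A$ at rate $\mu$, which is the source of the integral test.

\subsection{A stopped random walk on rays}\label{subsection:adversary}

Fix comparators $u_0=0$ and $u_1,\ldots,u_m\ne0$, and write $z_i=z_{u_i}$ and $v_i=\hat u_i$. Fix probabilities $\lambda_1,\ldots,\lambda_m>0$ with $\sum_i\lambda_iv_i=0$, and an integer $t_0\ge1$.

The adversary plays zero coins through round $t_0$. It then maintains $S_t=X_tv_{I_t}$, starting from $X_{t_0}=0$ and $I_{t_0}=1$.
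\begin{itemize}
\item If $X_t=0$, it draws a fresh index $I_{t+1}$ from $\lambda$ and sets $X_{t+1}=1$.
\item If $X_t\ge1$, it keeps $I_{t+1}=I_t$ and sets $X_{t+1}=X_t\pm1$ with equal probabilities.
\end{itemize}
Every coin has conditional mean zero, so the wealth of any algorithm is a martingale. For $n\ge t_0$, define
\begin{equation*}
\sigma=\min\{t\ge t_0:X_t\ge z_{I_t}\sqrt t\},\qquad\tau_n=\sigma\wedge\min\{t\ge n:X_t=0\}.
\end{equation*}
Since $X$ is a reflected simple random walk, $\sigma<\infty$ almost surely by the law of the iterated logarithm. At time $\tau_n$ the regret is measured against $u_{J_n}$, where $J_n=I_\sigma$ if $\tau_n=\sigma$, and $J_n=0$ otherwise.

\begin{lemma}\label{lemma:adversary}
Let $\beta\in(0,1/2]$ and $\theta,\ell_1,\ldots,\ell_m\in\R$ satisfy $\sum_i\lambda_i\ell_i\ge0$. Put $f_i=\theta H_\beta+\ell_iN_\beta$ and $M_t=t^\beta f_{I_t}(X_t/\sqrt t)$.
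\begin{enumerate}
\item[(a)] $\E\sqrt{\tau_n}<\infty$ for every $n$.
\item[(b)] Every stopping time $\tau$ with $t_0\le\tau\le\tau_n$ satisfies $\E M_\tau\ge\theta t_0^\beta-K$, with $K$ independent of $t_0$, $n$ and $\tau$.
\item[(c)] Suppose $\theta=1$ and $f_i(z_i)=0$ for all $i\ge1$. If $t_0$ is large enough, then for all $n\ge t_0$ we have $\E[M_n;\sigma>n]\ge1$ and $\P(\sigma>n)\ge n^{-\beta}/K$.
\item[(d)] Suppose an algorithm satisfies $R_T(u_i)\le\rho(u_i)\sqrt T-\delta_i(T)$ for $T\ge t_0$ and $0\le i\le m$, where each $\delta_i(T)/\sqrt T$ is bounded below. Then $\sup_n\E[\delta_{J_n}(\tau_n)]<\infty$.
\end{enumerate}
\end{lemma}

Part (d) says that the expected improvement over (\ref{eq:benchmark}) stays bounded, however late the game ends. Part (c) says that it ends late with polynomial probability. Combining them gives linear constraints on any improvement of order $T^\beta$.

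\begin{lemma}\label{lemma:certificate}
Let $\beta\in(0,1/2]$, $u_0=0$ and $u_1,\ldots,u_m\ne0$. Suppose an algorithm satisfies $R_T(u_i)\le\rho(u_i)\sqrt T-k_iT^\beta+o(T^\beta)$ for real numbers $k_0,\ldots,k_m$. If $\pi_0,\ldots,\pi_m\ge0$ satisfy
\begin{equation}\label{eq:balance}
\sum_{i=0}^m\pi_iH_\beta(z_i)=0,\qquad\sum_{i=1}^m\pi_iN_\beta(z_i)v_i=0,
\end{equation}
then $\sum_{i=0}^m\pi_ik_i\le0$.
\end{lemma}

\section{Optimal lower-order terms}\label{section:main}

We can now state the main results, whose proofs are in Appendix~\ref{app:main}. The first describes the loss-regret trade-off at a fixed radius.

\begin{theorem}\label{thm:ball}
Let $U>r_*$ and $\alpha=\alpha(U)$. For any saving $\delta$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\sum_{T\ge1}\delta(T)T^{-1-\alpha}<\infty$.
\item[(ii)] There are an algorithm and a time $T_0$ such that, for all $\norm u\le U$,
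\begin{equation*}
R_T(u)\le\rho(u)\sqrt T\quad\text{for all }T\ge1,\qquad R_T(u)\le\rho(u)\sqrt T-\delta(T)\quad\text{for all }T\ge T_0 .
\end{equation*}
\item[(iii)] There are an algorithm and a vector $u$ of norm $U$ such that
\begin{equation*}
R_T(0)\le\sqrt T+O(1),\qquad\max\{R_T(u),R_T(-u)\}\le\rho(U)\sqrt T-\delta(T)+O(1).
\end{equation*}
\end{enumerate}
Moreover, the bounds $R_T(0)\le\sqrt T-\delta(T)+O(1)$ and $\sup_{\norm u\le U}R_T(u)\le\rho(U)\sqrt T+O(1)$ are jointly achievable if and only if $\delta(T)=O(T^\alpha)$.
\end{theorem}

Thus an algorithm that keeps the loss budget suffers regret above $\rho(U)\sqrt T-T^\alpha/\log T$ on the ball at infinitely many horizons. In particular, the coefficient $\rho(U)$ is exactly optimal at each $U>r_*$. On the other hand, (\ref{eq:benchmark}) can be lowered by a polynomial amount throughout the ball, without being violated there at any time.

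The improvement shrinks as the ball grows. The next theorem identifies what remains on the whole space.

\begin{theorem}\label{thm:all}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\delta$ be a saving. There is an algorithm such that every $u\in\R^d$ satisfies $R_T(u)\le\rho(u)\sqrt T-\delta(T)$ for all sufficiently large $T$ (depending on $u$) if and only if $\delta(T)=O(T^\beta)$ for every $\beta>0$.
\item[(b)] There is an absolute constant $K_0$ such that, if $R_T(u)\le\rho(u)\sqrt T$ for all $T$ and $u$, then for every $u$,
\begin{equation*}
\limsup_{T\to\infty}\big[R_T(u)-\rho(u)\sqrt T\big]\ge-K_0 .
\end{equation*}
\end{enumerate}
\end{theorem}

A polynomial saving at some comparators must therefore be paid for at others. Our third theorem gives the exact terms of this exchange.

\begin{theorem}\label{thm:frontier}
Let $\beta\in(0,1/2)$, and let $k:\R^d\to\R$ be any function. Some algorithm satisfies
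\begin{equation*}
R_T(u)\le\rho(u)\sqrt T-k(u)T^\beta+o(T^\beta)\qquad\text{for each }u\in\R^d
\end{equation*}
if and only if there are $\theta\in\R$ and $w\in\R^d$ such that
\begin{equation}\label{eq:frontier}
k(u)\le\theta H_\beta(z_u)+\inner w{\hat u}N_\beta(z_u)\qquad\text{for all }u\in\R^d .
\end{equation}
\end{theorem}

For example, let $\beta>\alpha(U)$, so that $H_\beta(z_U)<0$. Saving $T^\beta$ on the sphere of radius $U$ then costs an additional loss of $(1+o(1))T^\beta/|H_\beta(z_U)|$, and no smaller coefficient suffices. Theorem~\ref{thm:frontier} also shows that the ansatz of \cite{ZCP22} is complete for these terms: whatever an algorithm can achieve at order $T^\beta$ is achieved by adding a Hermite solution with parameter $\beta$ along each line through the origin.

Finally, we record why (\ref{eq:benchmark}) is the right bound to expand around. The case $\beta=1/2$ of Lemma~\ref{lemma:certificate} gives an anytime, $d$-dimensional counterpart of the result of \cite{AP13}.

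\begin{proposition}\label{prop:first}
Let $\varrho:\R^d\to\R$. If an algorithm satisfies $R_T(u)\le\varrho(u)\sqrt T+o(\sqrt T)$ for each $u$, then there are $C>0$ and $a\in\R^d$ such that $\varrho(u)\ge C\rho((u-a)/C)$ for all $u$.
\end{proposition}

\section{Conclusion}

We have characterized the savings available over the PDE-based regret bound. On a ball where the loss budget binds, they are governed by an integral test at a radius-dependent power of $T$. On the whole space they are subpolynomial, and each power $T^\beta$ is subject to a trade-off with $d+1$ parameters. These results are asymptotic in $T$, and we do not claim a practical advantage at moderate horizons. Two questions remain.
\begin{itemize}
\item What is the best saving when the radius $U$ grows with $T$? This would interpolate between Theorem~\ref{thm:ball} and Theorem~\ref{thm:all}(b).
\item Does the same exponent appear for gradient-adaptive bounds \cite{ZYCP24}, where $\sum_t\norm{g_t}^2$ replaces $T$?
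\end{itemize}

\newpage
\section*{Appendix}
\appendix

\paragraph{Organization} Appendices~\ref{app:prelim}, \ref{app:policies} and \ref{app:main} prove the statements of Sections~\ref{section:prelim}, \ref{section:policies} and \ref{section:main}, respectively.

\section{Detail on the potentials}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lemma:baseline}]
With $r=\norm{S_{t-1}}$, predict $x_t=\frac12[V(t,r+1)-V(t,r-1)]\hat S_{t-1}$. Let $\eta=\inner{c_t}{\hat S_{t-1}}\in[-1,1]$. Then
\begin{equation*}
\norm{S_t}^2\le r^2+2r\eta+1=\tfrac{1+\eta}2(r+1)^2+\tfrac{1-\eta}2(r-1)^2 .
\end{equation*}
All nonconstant Taylor coefficients of the even function $F$ are nonnegative, so $V(t,S)$ is increasing and convex in $S^2$. Therefore
\begin{equation*}
V(t,\norm{S_t})\le\tfrac12[V(t,r+1)+V(t,r-1)]+\inner{c_t}{x_t}.
\end{equation*}
The first term on the right equals $F(1)$ for $t=1$. For $t\ge2$ it is at most $V(t-1,r)$, by (\ref{eq:slack}). Summing gives $W_T\ge V(T,\norm{S_T})-F(1)$, and conjugacy finishes the proof.
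\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:hermite}]
Let $0\le\beta\le1/2$. By (\ref{eq:recursion}), the coefficients of $N_\beta$ are nonnegative, and each nonconstant even coefficient of $H_\beta$ is $-\beta$ times a polynomial in $\beta$ that is positive on this range. This proves the claims on $G_0$, $N_\beta$ and the shape of $H_\beta$.

Now take $\beta>0$ and drop the subscripts. By (\ref{eq:G}), $[e^{-z^2/2}(HG'-GH')]'=2e^{-z^2/2}H^2$. Integrating over $[0,\zeta]$ gives $-G(\zeta)H'(\zeta)>0$, so $G(\zeta)>0$. The implicit function theorem then gives $d\zeta/d\beta=G(\zeta)/H'(\zeta)<0$.

As $\beta\to0$, we have $H\to1$ locally uniformly, so $\zeta\to\infty$. Integrating $(e^{-z^2/2}H')'=-2\beta e^{-z^2/2}H$ twice yields
\begin{equation*}
1=2\beta\int_0^\zeta e^{z^2/2}\int_0^zH(x)e^{-x^2/2}\,dx\,dz .
\end{equation*}
The inner integral lies in $[0,\sqrt{\pi/2}]$. Given $\eta>0$, it exceeds $\sqrt{\pi/2}-\eta$ for all $z$ beyond a fixed threshold, once $\beta$ is small. Hence $1=(1+o(1))\sqrt{2\pi}\,\beta F'(\zeta)$.
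\end{proof}

\section{Detail on the player and adversary policies}\label{app:policies}

\subsection{Proof of Lemma~\ref{lemma:player}}

Fix $t\ge2$ and $\norm u\le U$. Put $L=Z_t$, $\eps=t^{b-1/2}$ and $q(\xi)=t^{-1/2}p(\log t,\xi)$, so that
\begin{equation*}
Q(t,\sqrt t\,\xi)=\sqrt t\,[F(\norm\xi)+q(\xi)].
\end{equation*}
We write $K_L$ for constants that depend only on $p$ and $L$. Finitely many occur, and we take them nondecreasing in $L$. On $\norm\xi\le L+1$, the derivatives of $q$ up to order three are bounded by $K_L\eps$. In Steps 1--3 we assume
\begin{equation}\label{eq:small}
K_L\eps\le1,\qquad F'(L)\ge U+1 .
\end{equation}

\paragraph{Step 1: radial coins are nearly the worst.} Let $\xi=rv$ with $\norm v=1$ and $0\le r\le L$. The Hessian of $F(\norm\cdot)$ at $\xi$ has eigenvalue $F''(r)$ along $v$ and $F'(r)/r$ on $v^\perp$, where the latter is $1$ at $r=0$. The Taylor series of $F$ gives
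\begin{equation*}
1\le F'(r)/r\le F''(r)-r^2/3 .
\end{equation*}
By the first condition of Definition~\ref{def:correction}, $\nabla^2q(\xi)$ is a multiple of the identity plus a symmetric matrix $E$ with $\norm E\le K_L\eps r$. If a unit vector $c$ makes angle $\varphi$ with $v$, then
\begin{equation*}
|\inner c{Ec}-\inner v{Ev}|=|\inner{c-v}{E(c+v)}|\le2\norm E\sin\varphi .
\end{equation*}
Hence the Hessian $\Lambda$ of $F(\norm\cdot)+q$ at $\xi$ satisfies
\begin{equation*}
\inner c{\Lambda c}-\inner v{\Lambda v}\le-\tfrac13r^2\sin^2\varphi+2K_L\eps r\sin\varphi\le3K_L^2\eps^2 .
\end{equation*}
Also $\inner v{\Lambda v}\ge0$ by (\ref{eq:small}). After renaming the constant, we obtain
\begin{equation}\label{eq:hessian}
\inner c{\Lambda c}\le\inner v{\Lambda v}+K_L\eps^2\qquad\text{for all }\norm c\le1 .
\end{equation}

\paragraph{Step 2: one round.} Write $y=y_{t-1}=\norm yv$ with $\norm v=1$. Let $Q_{vv}$ be the second spatial derivative in direction $v$. Since $\norm y\le L\sqrt{t-1}$, (\ref{eq:change}) and the third condition of Definition~\ref{def:correction} give $\partial_tQ+\frac12Q_{vv}\le0$ on $[t-1,t]\times\{y\}$. On the same set, $|\partial_tQ_{vv}|\le K_Lt^{-3/2}$. Integrating in time,
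\begin{equation*}
Q(t,y)+\tfrac12Q_{vv}(t,y)\le Q(t-1,y)+K_Lt^{-3/2}.
\end{equation*}
The spatial Hessian of $Q$ at $(t,y)$ is $t^{-1/2}\Lambda$, and the third derivatives within distance one of $y$ are at most $K_L/t$. Taylor's theorem and (\ref{eq:hessian}) give
\begin{equation}\label{eq:oneround}
Q(t,y+c_t)\le Q(t-1,y)+\inner{c_t}{x_t}+K_L\big(t^{-1}+t^{2b-3/2}\big).
\end{equation}

\paragraph{Step 3: the comparator.} Let $\Psi_t=\inner u{y_t}-Q(t,y_t)$. If the projection moves $y+c_t$, then along that radial segment the outward derivative of $Q(t,\cdot)$ is at least $F'(L)-K_L\eps\ge U$. In all cases, therefore, $\Psi_t\ge\inner u{y+c_t}-Q(t,y+c_t)$. With (\ref{eq:oneround}), this gives
\begin{equation}\label{eq:telescope}
\inner{c_t}{u-x_t}\le\Psi_t-\Psi_{t-1}+K_L\big(t^{-1}+t^{2b-3/2}\big).
\end{equation}
Next put $\xi=y_t/\sqrt t$ and $\xi_u=z_u\hat u$, both of norm at most $L$. Since $F(\norm\cdot)$ is $1$-strongly convex,
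\begin{equation}\label{eq:terminal}
\frac{\Psi_t}{\sqrt t}\le\rho(u)-\tfrac12\norm{\xi-\xi_u}^2-q(\xi_u)+K_L\eps\norm{\xi-\xi_u}\le\rho(u)-q(\xi_u)+\tfrac12K_L^2\eps^2 .
\end{equation}

\paragraph{Step 4: the radii.} If $Z<\infty$, take $Z_t=Z$. Otherwise let $Z_t\to\infty$ so slowly that all the constants above, and their squares, are at most $\log t$ for large $t$. This choice does not depend on $U$. In either case, (\ref{eq:small}) holds after some time depending only on $p$ and $U$. Until then, the states and predictions are bounded, so those rounds contribute $O(1)$. Summing (\ref{eq:telescope}) over the remaining rounds and applying (\ref{eq:terminal}) at $t=T$ proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lemma:adversary}}

Put $\bar z=\max_iz_i$ and $B=F'(\bar z+1)$. For $t_0\le t\le\sigma$ we have $X_t/\sqrt t\le\bar z+1$. At the stopping time,
\begin{equation}\label{eq:overshoot}
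0\le X_{\tau_n}-z_{J_n}\sqrt{\tau_n}\le1 .
\end{equation}
Let $\phi(t,x)=t^\beta f(x/\sqrt t)$, where $f$ is $H_\beta$ or $N_\beta$. It solves the backward heat equation, and $\partial_t^2\phi$ and $\partial_x^4\phi$ are $O(t^{\beta-2})$ when $x/\sqrt t$ is bounded. Taylor expansion at $(t+1,x)$ gives, for every $\beta\in(0,1/2]$,
\begin{equation}\label{eq:taylor}
\Big|\frac{\phi(t+1,x+1)+\phi(t+1,x-1)}2-\phi(t,x)\Big|\le Kt^{-3/2}\qquad(t\ge1,\ |x|\le\bar z\sqrt t).
\end{equation}
In particular, this applies to $\phi=-V$.

\paragraph{Part (a).} On $[0,\bar z+1]$ we have $F(z)\le-1+Bz$. Hence $P_t=BX_t-V(t,X_t)\ge\sqrt t$ for $t\le\sigma$. For $n\le t<\tau_n$ we have $X_t\ge1$, so the drift of $P_t$ is at most $Kt^{-3/2}$. Thus $\E\sqrt{\tau_n\wedge t}\le\E P_{\tau_n\wedge n}+K$ for all $t\ge n$. Let $t\to\infty$.

\paragraph{Part (b).} If $t<\sigma$ and $X_t\ge1$, the drift of $M_t$ is at least $-Kt^{-3/2}$ by (\ref{eq:taylor}). If $X_t=0$, the same bound holds for the contribution of $H_\beta$, because $H_\beta$ is even. The contribution of $N_\beta$ is then
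\begin{equation*}
(t+1)^\beta N_\beta\big((t+1)^{-1/2}\big)\sum_i\lambda_i\ell_i\ge0 .
\end{equation*}
Hence $\E M_{\tau\wedge t}\ge\theta t_0^\beta-K$. Since $|M_{\tau\wedge t}|\le K\sqrt{\tau_n}$, part (a) allows $t\to\infty$.

\paragraph{Part (c).} As $f_i(z_i)=0$ and the overshoot is at most one, $|M_\sigma|\le K\sigma^{\beta-1/2}\le K$. Part (b) with $\tau=\sigma\wedge n$ gives $\E[M_n;\sigma>n]\ge t_0^\beta-2K$, which is at least one for large $t_0$. The tail bound follows because $M_n\le Kn^\beta$ on $\{\sigma>n\}$.

\paragraph{Part (d).} Write $\tau=\tau_n$ and $J=J_n$. The guarantee at $u_0=0$ gives $W_{\tau\wedge t}\ge-K\sqrt\tau$ for $t\ge t_0$. By part (a) and Fatou's lemma, $\E W_\tau\le0$. The guarantee at $u_J$ and (\ref{eq:overshoot}) give
\begin{equation*}
W_\tau-\delta_J(\tau)\ge\norm{u_J}X_\tau-\rho(u_J)\sqrt\tau\ge\sqrt\tau F(z_J)\ge V(\tau,X_\tau)-B .
\end{equation*}
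Part (b) with $\beta=1/2$, $\theta=-1$ and $\ell_i=0$ shows that $\E V(\tau,X_\tau)\ge-\sqrt{t_0}-K$. Therefore $\E\delta_J(\tau)\le\sqrt{t_0}+K+B$ for every $n$. \qed

\subsection{Proof of Lemma~\ref{lemma:certificate}}

Suppose $\sum_i\pi_ik_i>0$. Discard the indices $i\ge1$ with $\pi_i=0$. At least one such index remains, since otherwise (\ref{eq:balance}) would force $\pi_0=0$ too. Rescale $\pi$ so that the numbers $\lambda_i=\pi_iN_\beta(z_i)$, $i\ge1$, sum to one. By (\ref{eq:balance}), they define an adversary as in Section~\ref{subsection:adversary}. Choose $\eta>0$ with $\sum_{i\ge0}\pi_i(k_i-2\eta)\ge0$, and take $t_0$ large.

First use $\theta=1$ and $\ell_i=-H_\beta(z_i)/N_\beta(z_i)$. Then $f_i(z_i)=0$ and $\sum_i\lambda_i\ell_i=\pi_0\ge0$. Lemma~\ref{lemma:adversary}(c) implies
\begin{equation}\label{eq:infinite}
\E\sigma^\beta=\infty .
\end{equation}

Next use $\theta=k_0-2\eta$, and choose $\ell_i$ so that $f_i(z_i)=k_i-2\eta$. By (\ref{eq:balance}),
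\begin{equation*}
\sum_{i\ge1}\lambda_i\ell_i=\sum_{i\ge1}\pi_i\big[k_i-2\eta-\theta H_\beta(z_i)\big]=\sum_{i\ge0}\pi_i(k_i-2\eta)\ge0 .
\end{equation*}
By (\ref{eq:overshoot}), $M_{\tau_n}=(k_{J_n}-2\eta)\tau_n^\beta+O(1)$. Lemma~\ref{lemma:adversary}(b) thus bounds $\E[(k_{J_n}-2\eta)\tau_n^\beta]$ from below, uniformly in $n$.

For large $t_0$, Lemma~\ref{lemma:adversary}(d) applies with $\delta_i(T)=(k_i-\eta)T^\beta$. It bounds $\E[(k_{J_n}-\eta)\tau_n^\beta]$ from above, uniformly in $n$. Subtracting, $\sup_n\E\tau_n^\beta<\infty$. Since $\tau_n\ge\sigma\wedge n$, this contradicts (\ref{eq:infinite}). \qed

\section{Detail on the main results}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:ball}}

Write $\zeta=z_U=\zeta_\alpha$. Clearly (ii) implies (iii).

\paragraph{(i) implies (ii).} Choose $Z$ with $F'(Z)=U+1$. Choose $\kappa\in(0,1]$ satisfying (\ref{eq:kappa}) and $\alpha-\kappa>(2\alpha-1/2)_+$. Define
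\begin{equation*}
d_j=\big(1+\delta(\lceil e^{j+1}\rceil)\big)e^{-\alpha j},\qquad\mu(s)=\frac8h\sum_{j\ge0}\frac{d_j}{\cosh(\kappa(s-j))}.
\end{equation*}
Since $\delta$ is nondecreasing, grouping the series in (i) into geometric blocks shows that $\sum_jd_j<\infty$. Hence $\mu$ is bounded, integrable and $C^1$, it tends to zero, and $|\mu'|\le\kappa\mu$. The term $j=\lfloor\log T\rfloor$ and the term $j=0$ give, respectively,
\begin{equation}\label{eq:mu}
\tfrac h4T^\alpha\mu(\log T)\ge\delta(T),\qquad T^\alpha\mu(\log T)\ge T^{\alpha-\kappa}/K .
\end{equation}

Use the correction (\ref{eq:borderline}). On a left neighborhood of $\zeta$ we have $H_\alpha\ge0$ and $G_\alpha-h\ge h/2$. On the rest of $[0,\zeta]$, $AH_\alpha$ is bounded away from zero, while $\mu\to0$. Thus for large $s$,
\begin{equation*}
p(s,\xi)\ge\tfrac h2e^{\alpha s}\mu(s)\qquad\text{whenever }\norm\xi\le\zeta .
\end{equation*}
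By (\ref{eq:mu}), half of this amount covers $\delta(T)$, and the other half eventually covers the error in Lemma~\ref{lemma:player}. Consequently,
\begin{equation}\label{eq:withK}
R_T(u)\le\rho(u)\sqrt T-\delta(T)+K\qquad(T\ge1,\ \norm u\le U).
\end{equation}

To remove $K$, multiply $\delta$ by a nondecreasing factor that tends to infinity so slowly that the product $\tilde\delta$ still satisfies (i). Take the algorithm that achieves (\ref{eq:withK}) for $\tilde\delta$. Average its predictions with those of Lemma~\ref{lemma:baseline}, using weights $\eta$ and $1-\eta$, where $\eta\in(0,1)$ satisfies $\eta K+(1-\eta)F(1)\le0$. The result has $R_T(u)\le\rho(u)\sqrt T-\eta\tilde\delta(T)$ for all $T\ge1$ and $\norm u\le U$, which proves (ii).

\paragraph{(iii) implies (i).} Use the adversary with $u_1=u$, $u_2=-u$ and $\lambda_1=\lambda_2=1/2$. Take $t_0$ large enough for Lemma~\ref{lemma:adversary}(c), applied with $\beta=\alpha$ and $\ell_i=0$.

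We have $\delta\ge0$, and $\tau_n=\sigma$ on $\{\sigma\le n\}$. Hence Lemma~\ref{lemma:adversary}(d) bounds $\E[\delta(\sigma);\sigma\le n]$ uniformly in $n$, and $\E\delta(\sigma)<\infty$. Since $\P(\sigma>t)\ge t^{-\alpha}/K$,
\begin{equation*}
\sum_{T>t_0}\frac{\delta(T)-\delta(t_0)}{T^{1+\alpha}}\le\frac1\alpha\sum_{t\ge t_0}\frac{\delta(t+1)-\delta(t)}{t^\alpha}\le\frac K\alpha\,\E[\delta(\sigma)-\delta(t_0)]<\infty .
\end{equation*}

\paragraph{Saving at the origin.} For sufficiency, use (\ref{eq:borderline}) with the function $\mu$ built from the zero saving. The bound on the ball follows from (\ref{eq:withK}). At the origin, $p(\log T,0)=(A_\infty+o(1))T^\alpha$, and $A_\infty$ is arbitrary.

For necessity, use the two-ray adversary again. On $\{J_n=0\}$ we have $\tau_n\ge n$, so Lemma~\ref{lemma:adversary}(d) gives $\delta(n)\P(J_n=0)\le K$. Condition on a history with $\sigma>n$ and $X_n=z\sqrt n$. From time $n$ until $\tau_n$, the process $X_t/\sqrt t$ is a nonnegative supermartingale, so it reaches $\zeta$ with probability at most $z/\zeta$. The conditional probability of $J_n=0$ is therefore at least
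\begin{equation*}
1-\frac z\zeta\ge\frac{H_\alpha(z)}{\zeta|H_\alpha'(\zeta)|},
\end{equation*}
by concavity of $H_\alpha$. Taking expectations and using $\E[M_n;\sigma>n]\ge1$ gives $\P(J_n=0)\ge n^{-\alpha}/K$. Hence $\delta(n)=O(n^\alpha)$. \qed

\subsection{Proof of Theorem~\ref{thm:all}}

\paragraph{Part (a).} Suppose the algorithm exists. Then Theorem~\ref{thm:ball}(i) holds for every $U>r_*$, and monotonicity gives $\delta(T)=O(T^{\alpha(U)})$. Since $\alpha(U)\to0$, the condition is necessary.

Conversely, suppose $\delta$ is subpolynomial. Choose a continuous nonincreasing $\omega:[0,\infty)\to(0,\infty)$ with $\omega\to0$ and
\begin{equation*}
2\big(\delta(T)+\log^3T\big)\le T^{\omega(\log T)}\qquad(T\ge2).
\end{equation*}
Let $\psi$ solve $\psi'=\omega^2-\psi^2$ with $\psi(0)=\omega(0)$. It stays positive, and it increases whenever it is below $\omega$. As $\omega$ is nonincreasing, it follows that $\psi\ge\omega$. Thus $\psi$ is nonincreasing, and the equation forces its limit to be zero.

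Put $D(s)=\exp\int_0^s\psi$. Then
\begin{equation*}
D(s)\ge e^{s\omega(s)},\qquad D(s)=e^{o(s)},\qquad D'=\psi D,\qquad D''=\omega^2D\ge0 .
\end{equation*}
Lemma~\ref{lemma:player}, applied to (\ref{eq:slow}), gives for each $u$
\begin{equation*}
R_T(u)\le\rho(u)\sqrt T-D(\log T)\big[1-\psi(\log T)G_0(z_u)\big]+O(\log^2(2T)).
\end{equation*}
The bracket eventually exceeds $1/2$, which proves sufficiency.

\paragraph{Part (b).} We use the almost-supermartingale argument of \cite{RS71}. Write $u=\norm uv$ with $\norm v=1$. Play independent fair coins $\pm v$ from the first round, so that $S_t=Y_tv$ for a simple random walk $Y$.

By conjugacy, the hypothesis implies $\Gamma_t:=W_t-V(t,Y_t)\ge0$. We have $\E\Gamma_1=-F(1)$, and the drift of $\Gamma_t$ is $\Delta(t,Y_t)$. By the law of the iterated logarithm, $e^{Y_t^2/(2t)}\le\log^2t$ eventually, almost surely. Hence (\ref{eq:slack}) shows that $\Sigma_t=\sum_{i=1}^t\Delta(i,Y_i)$ has an almost surely finite limit.

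Choose an absolute constant $B_0$ with $\P(\Sigma_\infty\le B_0)\ge1/2$, and let $\nu=\min\{t:\Sigma_t>B_0\}$. The process
\begin{equation*}
\Gamma_{t\wedge\nu}+B_0-\Sigma_{(t\wedge\nu)-1}
\end{equation*}
is a nonnegative martingale with mean $B_0-F(1)$. So $\Gamma_t$ converges almost surely on $\{\nu=\infty\}$, and Fatou's lemma gives $\E[\lim_t\Gamma_t;\nu=\infty]\le B_0-F(1)$. With positive probability, therefore, $\lim_t\Gamma_t\le K_0:=2(B_0-F(1))$.

Almost surely $Y_t-z_u\sqrt t$ changes sign infinitely often, so $|Y_t-z_u\sqrt t|\le2$ infinitely often. At those times, Taylor expansion of $F$ at $z_u$ gives
\begin{equation*}
\reg_t(u)=\norm uY_t-V(t,Y_t)-\Gamma_t=\rho(u)\sqrt t-\Gamma_t-O(t^{-1/2}).
\end{equation*}
Any coin sequence with both properties proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:frontier}}

If (\ref{eq:frontier}) holds, apply Lemma~\ref{lemma:player} to the correction (\ref{eq:power}). The error is $o(T^\beta)$, because $(2\beta-1/2)_+<\beta$.

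Conversely, suppose the regret bound holds, and view (\ref{eq:frontier}) as a system of linear inequalities in $(\theta,w)$. Consider a finite subsystem that includes $u=0$. If it were infeasible, Farkas' lemma would give weights $\pi_i\ge0$ satisfying (\ref{eq:balance}) with $\sum_i\pi_ik(u_i)>0$. This contradicts Lemma~\ref{lemma:certificate}, so every finite subsystem is feasible.

Now choose $r$ with $H_\beta(z_r)<0$, and let $e_1,\ldots,e_d$ be the standard basis. The inequality at $0$ bounds $\theta$ from below. The sum of the inequalities at $\pm re_1$ bounds it from above. The inequalities at $\pm re_j$ then bound $|w_j|$. These $2d+1$ constraints define a compact set, and the finite intersection property gives a solution of the whole system. \qed

\subsection{Proof of Proposition~\ref{prop:first}}

Let $\phi_u(C,a)=C\rho((u-a)/C)$ on $(0,\infty)\times\R^d$. By conjugacy, $\phi_u(C,a)\ge z\norm{u-a}-CF(z)$ for every $z\ge0$. Let $\mathcal U$ be a finite set with at least two points. On a sublevel set of $\max_{u\in\mathcal U}\phi_u$, taking $z=0$ bounds $C$ from above, taking $z=\gamma$ bounds $a$, and taking $z$ large bounds $C$ away from zero. These sublevel sets are thus compact. By the finite intersection property, it suffices to show that for each such $\mathcal U$,
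\begin{equation*}
\eta:=\min_{C,a}\max_{u\in\mathcal U}\big[\phi_u(C,a)-\varrho(u)\big]\le0 .
\end{equation*}

After translating and rescaling the algorithm, which preserves the sign of $\eta$, we may assume the minimum is attained at $(1,0)$. At this point,
\begin{equation*}
\partial_C\phi_u=\rho(u)-\norm uz_u=H_{1/2}(z_u),\qquad\nabla_a\phi_u=-z_u\hat u=-N_{1/2}(z_u)\hat u .
\end{equation*}
By first-order optimality, a convex combination of the gradients of the active terms vanishes. Its weights satisfy (\ref{eq:balance}) with $\beta=1/2$, after adding the comparator $0$ with weight zero if necessary. Apply Lemma~\ref{lemma:certificate} with $k_i=\rho(u_i)-\varrho(u_i)$. Every active term has $k_i=\eta$, so $\eta\le0$. \qed

\end{document}
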